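\documentclass[authoryear, preprint, 11pt]{elsarticle}
\usepackage{amsmath, amsthm, amssymb, fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\me}{m_{\mathrm{e}}}

\begin{document}
\begin{frontmatter}
\title{Minimax penalized spline estimation with clustered outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Outliers in ordered data often occur in runs, but the theory of robust smoothing treats them as heavy-tailed noise or merely counts them. The minimax rate of nonparametric regression over Sobolev balls is determined, up to constants, for every list of run lengths, with the positions and values of the outliers arbitrary. Apart from the cost of interpolating across gaps, a run of length $\ell$ is as harmful as $\ell^{1/2}$ isolated outliers. Runs of many different lengths incur a further explicit factor, which can be of order $(\log\log n)^{1/2}$. M-type P-splines miss this rate by a power of $n$, with the Huber and the Tukey loss alike and whatever the penalty parameter. A P-spline estimator with a convex multiscale version of the Huber loss is introduced and shown to attain the rate without knowledge of the number or the lengths of the runs. The errors are assumed symmetric, but need not have any moments.
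\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:1}

Suppose that responses are recorded at the equidistant points $x_i=i/n$ and follow the model
\begin{equation}
\label{eq:model}
Y_i=f_0(x_i)+\epsilon_i+o_i,\quad (i=1,\ldots,n),
\end{equation}
where $f_0:[0,1]\to\R$ has $q$ square-integrable derivatives and the errors $\epsilon_i$ are independent and symmetric. The $o_i$ vanish except at the outlying observations, where they are arbitrary. When $x$ is time or position, outliers seldom come alone: a war, a strike or a stuck sensor spoils a whole \textit{run} of consecutive observations.

The usual protection against outliers in spline smoothing is a resistant loss function. The theory of such M-type estimators goes back to \citet{Cox}. It was developed for the P-splines of \citet{EM} by \citet{KVA}, who allow non-smooth and non-convex losses, and for general reproducing kernel Hilbert spaces by \citet{K26}. For splines, this theory gives the optimal rate $n^{-2q/(2q+1)}$ of \citet{Stone} under heavy-tailed errors, but with all $o_i$ equal to zero. Runs enter \citet{KVA} only through their analysis of Belgian CO$_2$ emissions. There the Huber P-spline follows the shocks of the two world wars much as least squares does, whereas the Tukey P-spline ignores them. The authors suggest that the Huber estimator is vulnerable to clusters of outliers, which the redescending Tukey estimator rejects. This raises three questions. How much clustered contamination can any smoother tolerate? Does a redescending loss reach that limit? Must convexity be given up to reach it?

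Existing minimax results do not answer these questions, because they depend on the outliers only through their number or proportion. This applies to the work of \citet{Du} on Huber's contamination model, of \citet{ZW} on Lipschitz functions, of \citet{Moradi} on second-order Sobolev spaces and of \citet{LN} on star-shaped classes. Patches of outliers have long been studied in time series, through influence functionals \citep{MY} and detection methods \citep{JPT}, but we know of no minimax theory for them. The closest results concern learning from untrusted batches \citep{QV,CLM,JO}. If the data come in known batches of a common size $\ell$ and a proportion of the batches is corrupted, the resulting bias decreases like $\ell^{-1/2}$. The square root below has the same origin. In our problem, however, no batches are given, and runs of all lengths may compete for the same observations.

This paper answers the three questions. If the outliers can be covered by runs of lengths $\ell_1,\ldots,\ell_k$ with total $m$, we show that the minimax mean-squared error is of exact order
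\begin{equation}
\label{eq:rate}
\Phi_n=n^{-2q/(2q+1)}+\left(\frac{\me}{n}\right)^{4q/(2q+1)}+\left(\frac{m}{n}\right)^{2q}.
\end{equation}
The \textit{effective number of outliers} $\me$ is an explicit weighted sum of the $\ell_\nu^{1/2}$, with weights between $1$ and a multiple of $(\log\log n)^{1/2}$. One estimator, built from convex P-spline fits, attains \eqref{eq:rate} for all lists of lengths simultaneously. In particular, it keeps the classical rate in the presence of a run of length $n^{2q/(2q+1)}$. By contrast, Huber and Tukey P-splines can lose the classical rate as soon as one run is of larger order than $n^{1/2}$. The obstacle is thus the addition of the loss over single observations, and convexity can be retained.

Section~\ref{sec:2} introduces the estimators and bounds the influence of a block of outliers on their score. Section~\ref{sec:3} presents the upper and lower bounds, the adaptive estimator and the result on M-type P-splines. Section~\ref{sec:4} discusses the scope of the results. The remaining proofs are given in the appendix.

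\section{The family of multiscale Huber P-spline estimators}
\label{sec:2}

\subsection{B-splines and the difference penalty}

Fix integers $p>q\ge1$. Let $S_K^p$ be the space of splines of order $p$ on $[0,1]$ with $K$ knot intervals of equal length. As in \citet{EM}, we continue the equidistant knots beyond $[0,1]$. The B-spline basis is then $B_l(x)=N_p(Kx-l+p)$, $l=1,\ldots,K+p-1$, where $N_p$ is the cardinal B-spline supported on $[0,p]$. For $f=\sum_l\beta_lB_l$ and $g=\sum_l\gamma_lB_l$ put
\[
P(f,g)=K^{2q-1}\sum_{l=q+1}^{K+p-1}(\Delta^q\beta_l)(\Delta^q\gamma_l),
\]
with $\Delta$ the backward difference. We have $f^{(q)}(x)=K^q\sum_{l>q}(\Delta^q\beta_l)N_{p-q}(Kx-l+p)$. Moreover, the B-splines that do not vanish on a knot interval form a basis of the polynomials of the same order. Writing $\|\cdot\|_2$ for the $\mathcal L_2([0,1])$-norm, it follows that
\begin{equation}
\label{eq:equiv}
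\|f\|_2^2\asymp K^{-1}\sum_l\beta_l^2,\qquad \|f^{(q)}\|_2^2\asymp P(f,f),
\end{equation}
with constants depending only on $p$ and $q$; compare Proposition 1 of \citet{KVA}. Their M-type P-spline with loss $\rho$, scale $\varsigma$ and penalty parameter $\lambda\ge0$ minimizes
\begin{equation}
\label{eq:Mtype}
\frac1n\sum_{i=1}^n\rho\left(\frac{Y_i-f(x_i)}{\varsigma}\right)+\lambda\sum_{l>q}(\Delta^q\beta_l)^2 .
\end{equation}

\subsection{P-spline estimators with a multiscale loss function}

The Huber loss is obtained by giving each observation its own mean shift and penalizing the absolute values of the shifts \citep{Gannaz,SO}. We give a shift to every dyadic block of observations as well.

Let $\mathcal D_j$ be the partition of $\{1,\ldots,n\}$ into consecutive blocks of $2^j$ indices, the last of which may be shorter. A block is always considered together with its \textit{level} $j$. For a depth $J\ge0$, the blocks of levels $0,\ldots,J$ form a forest, in which the children of $A\in\mathcal D_j$ are the members of $\mathcal D_{j-1}$ contained in $A$. Given positive thresholds $\tau_0,\ldots,\tau_J$, write $\tau_A=\tau_j$ for $A\in\mathcal D_j$. The \textit{multiscale Huber loss} of $y\in\R^n$ is
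\[
L(y)=\min_{(c_A)}\left\{\frac12\Big\|y-\sum_Ac_A1_A\Big\|_E^2+\sum_A\tau_A|c_A|\right\},
\]
where $\|\cdot\|_E$ is the Euclidean norm and the sums run over the forest. For $J=0$ this is the ordinary Huber loss summed over the coordinates. Identifying a function with its vector of values at the $x_i$, we define the multiscale Huber P-spline as any minimizer over $S_K^p$ of
\begin{equation}
\label{eq:est}
\frac1nL(Y-f)+\lambda\sum_{l>q}(\Delta^q\beta_l)^2 .
\end{equation}
This is a convex quadratic program in $O(n+K)$ variables.

Write $u(A)=\sum_{i\in A}u_i$ and let
\[
U=\{u\in\R^n:|u(A)|\le\tau_A\ \text{for all blocks }A\}.
\]
By convex duality, $L(y)=\max_{u\in U}\{\langle u,y\rangle-\|u\|_E^2/2\}$. Hence $L$ is differentiable, and its gradient, the \textit{score} $\Psi(y)$, is the Euclidean projection of $y$ onto $U$. In particular,
\begin{equation}
\label{eq:firm}
\|\Psi(y)-\Psi(y')\|_E^2\le\langle\Psi(y)-\Psi(y'),y-y'\rangle\le\|y-y'\|_E^2 .
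\end{equation}
Sets such as $U$ are familiar from the multiresolution criterion of \citet{DK}, where they constrain the residuals. Here they constrain the score.

\subsection{The influence of a block of outliers}

The projection $\Psi$ couples the observations, so that outliers also change the scores of clean observations. The tree structure keeps this effect small. Let $y$ and $y'$ agree outside the union of a family $\mathcal I$ of disjoint blocks, and put $u=\Psi(y)$, $u'=\Psi(y')$ and $\delta=u'-u$. The optimality conditions of the projection give $y-u=\sum_Ac_A1_A$, where $c_A>0$ only if $u(A)=\tau_A$ and $c_A<0$ only if $u(A)=-\tau_A$. The same holds for $y'$ with multipliers $c_A'$. Therefore $(c_A'-c_A)\delta(A)\ge0$ for every $A$.

Let $z_A$ be the sum of $c'-c$ over $A$ and its ancestors, and let $z_A^{\uparrow}$ be the sum over the ancestors only. Since $z_A-z_A^\uparrow=c_A'-c_A$ and the sign function is monotone,
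\[
\{\sign(z_A)-\sign(z_A^{\uparrow})\}\,\delta(A)\ge0 .
\]
Add these inequalities over all blocks that are not proper descendants of a member of $\mathcal I$. Because $\delta(A)$ is the sum of $\delta$ over the children of $A$, the sum telescopes to
\[
\sum_{A\in\mathcal I}\sign(z_A)\delta(A)+\sum_{i\notin\bigcup\mathcal I}\sign(z_{\{i\}})\delta_i\ge0 .
\]
In the second sum $y_i=y_i'$, so that $\delta_i=-z_{\{i\}}$. This proves the following bound.

\begin{prop}
\label{prop:1}
If $y$ and $y'$ agree outside the union of a family $\mathcal I$ of disjoint blocks, then
\[
\sum_{i\notin\bigcup\mathcal I}|\Psi_i(y')-\Psi_i(y)|\le2\sum_{A\in\mathcal I}\tau_A .
\]
\end{prop}

We will take $\tau_j$ roughly proportional to $2^{j/2}$. A corrupted block of length $\ell$ then contributes about $\ell^{1/2}$ to the estimating equations, and changes the contribution of all other observations by no more than that order.

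\section{Minimax properties}
\label{sec:3}

\subsection{The effective number of outliers}

Let $W^q$ be the Sobolev space of order $q$ on $[0,1]$. For fixed $R,\sigma>0$ we make two assumptions.
\begin{itemize}
\item[A.1] $f_0$ belongs to $W^q(R)=\{f\in W^q:\|f\|_2^2+\|f^{(q)}\|_2^2\le R^2\}$.
\item[A.2] The errors are independent and symmetric about zero, and $\Pr(|\epsilon_i|\le\sigma)\ge1/2$ for all $i$.
\end{itemize}
Assumption A.2 requires neither moments, nor densities, nor identical distributions. For the Huber score, symmetry is equivalent to the condition $\E\{\psi(\epsilon_i/\alpha)\}=0$ for all $\alpha>0$, which is part of assumption B.5 of \citet{KVA}. Unless stated otherwise, constants depend only on $p$, $q$, $R$ and $\sigma$.

A \textit{profile} is a possibly empty list $\bl=(\ell_1,\ldots,\ell_k)$ of positive integers with total $m\le n$. Let $\mathcal O(\bl)$ be the set of $o\in\R^n$ whose support can be covered by $k$ intervals of integers of lengths at most $\ell_1,\ldots,\ell_k$. The intervals may lie anywhere and may touch. The risk of an estimator $\widehat f$ in model \eqref{eq:model} is
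\[
\mathcal R(\widehat f,f_0,\bl)=\E\Big\{\sup_{o\in\mathcal O(\bl)}\|\widehat f-f_0\|_2^2\Big\}.
\]
Thus both the positions and the values of the outliers may depend on the clean data.

Put $d=\lfloor\log_2n\rfloor+1$ and group the runs by scale:
\[
s_j=\sum_{\nu:\,2^j\le\ell_\nu<2^{j+1}}\ell_\nu^{1/2},\quad(j=0,\ldots,d-1).
\]
Let $s_{(1)}\ge\cdots\ge s_{(d)}$ be these numbers in decreasing order. The effective number of outliers is
\begin{equation}
\label{eq:me}
\me=\sum_{r=1}^ds_{(r)}\{\log(er)\}^{1/2},
\end{equation}
and $\Phi_n(\bl)$ denotes the corresponding rate \eqref{eq:rate}. By the rearrangement inequality,
\begin{equation}
\label{eq:ranks}
\me\le\sum_{j:\,s_j>0}s_j\{\log(er_j)\}^{1/2}\quad\text{for any distinct positive integers }r_j .
\end{equation}
The choice $r_j=j+1$ shows that $\me\le m$.

\subsection{Known run lengths}

Call $a=(a_0,\ldots,a_{d-1})\in[1,\infty)^d$ \textit{admissible} if $\sum_j\exp(-4a_j^2)\le1/10$. Let $\eta\in(0,1)$ be a small constant. For an admissible $a$ and a bandwidth $h$ with $n^{-1/(2q+1)}\le h\le\eta^2$, we take any $K\ge1/h$ and set
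\begin{equation}
\label{eq:tuning}
\begin{gathered}
\lambda=h^{2q}K^{2q-1},\qquad J=\lfloor\log_2(\eta^2h^{1-2q})\rfloor,\\
\tau_0=2\sigma,\qquad\tau_j=7\sigma\,2^{j/2}\min\{a_j,(J-j+1)^{1/2}\},\quad(j=1,\ldots,J).
\end{gathered}
\end{equation}
Note that $0\le J<d$. We write $\widehat f_{h,a}$ for the resulting estimator, taking the minimizer of least $\mathcal L_2$-norm if there are several.

\begin{theorem}
\label{thm:1}
There are constants $\eta\in(0,1)$ and $C_*$ with the following property. Assume A.1--A.2 and let $h$, $a$ and $K$ be as above. Then, with probability at least $1-2\exp(-nh^{2q})$,
\[
\|\widehat f_{h,a}-f_0\|_2\le C_*h^q
\]
simultaneously for all $o\in\mathcal O(\bl)$ and all profiles $\bl$ that satisfy
\begin{equation}
\label{eq:budget}
\sum_ja_js_j\le nh^{q+1/2}\qquad\text{and}\qquad m\le\eta nh .
\end{equation}
\end{theorem}

There is no upper restriction on the number of knots. If $r_j$ is the rank of $s_j$ in \eqref{eq:me}, then $a_j=\{\log(er_j)\}^{1/2}$ is admissible and $\sum_ja_js_j=\me$. Provided that $\Phi_n(\bl)$ is small, \eqref{eq:budget} then holds for a bandwidth with $h^{2q}\asymp\Phi_n(\bl)$.

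The weights have a simple explanation. Each level of the loss also truncates some clean blocks, and the thresholds must be high enough for a fixed share of the clean observations to pass all levels. Low thresholds are therefore reserved for the most contaminated scales. The next result shows that the same weights describe what an adversary can conceal.

\begin{prop}
\label{prop:2}
There is an absolute constant $c_*>0$ with the following property. Let $\bl$ be a non-empty profile, let $m\le N\le n$, and let $g\in\R^n$ be supported on $\{1,\ldots,N\}$ with $N\max_i|g_i|\le c_*\me$. Then there is a coupling of $Z\sim\mathcal N(0,I_n)$ and $Z'\sim\mathcal N(g,I_n)$ such that $\Pr\{Z'-Z\in\mathcal O(\bl)\}\ge1/2$.
\end{prop}

Coupling blocks at each scale separately gives this only with $\sum_\nu\ell_\nu^{1/2}$ in place of $\me$. To obtain the weights, our proof resamples blocks whose sums are unusually extreme. At a single scale this leaves a detectable nonlinear trace. The traces at different scales are only weakly correlated, however, so that their average is small enough to be removed by longer runs.

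\begin{theorem}
\label{thm:2}
Let the errors be independent $\mathcal N(0,\sigma^2)$. There is a constant $c>0$ such that, for every $n$, every profile $\bl$ and every estimator $\widehat f$, which may depend on $\bl$,
\[
\sup_{f_0\in W^q(R)}\mathcal R(\widehat f,f_0,\bl)\ge c\,\Phi_n(\bl).
\]
\end{theorem}

\subsection{Unknown run lengths}

The best $h$ and $a$ depend on the profile, which is rarely known. We select them by comparing fits, following \citet{Lepski} and the version of his method for partially ordered parameters in \citet{KLP}. A related device was used for an unknown proportion of outliers by \citet{JOR}.

Let $\alpha_r$ be the smallest power of two that is at least $\{\log(er)\}^{1/2}$, and let $\mathcal A$ be the set of distinct rearrangements of $(\alpha_1,\ldots,\alpha_d)$. Since $\sum_r(er)^{-4}<1/50$, the coordinatewise minimum $a\wedge a'$ of any two members of $\mathcal A$ is admissible. Let $\mathcal H$ consist of the numbers $2^in^{-1/(2q+1)}$, $i=0,1,\ldots$, that do not exceed $\eta^2$, and fix any $K\ge n^{1/(2q+1)}$. Call $(h,a)\in\mathcal H\times\mathcal A$ \textit{stable} if
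\[
\|\widehat f_{h,a}-\widehat f_{h',a\wedge a'}\|_2\le2C_*(h')^q\quad\text{for all }(h',a')\in\mathcal H\times\mathcal A\text{ with }h'\ge h .
\]
Choose a stable pair with the smallest $h$, breaking ties by a fixed rule. Let $\widetilde f$ be its fit, rescaled to have $\mathcal L_2$-norm $R$ if its norm is larger. If there is no stable pair, let $\widetilde f=0$.

\begin{theorem}
\label{thm:3}
The estimator $\widetilde f$ requires at most $n^{2+o(1)}$ fits of the form \eqref{eq:est}. There is a constant $C$ such that, under A.1--A.2 and for every $n$,
\[
\E\left\{\sup_{\bl}\ \sup_{o\in\mathcal O(\bl)}\frac{\|\widetilde f-f_0\|_2^2}{\Phi_n(\bl)}\right\}\le C .
\]
\end{theorem}

The supremum over profiles is inside the expectation. Hence $\widetilde f$ benefits from the most favourable covering of the actual outliers by runs. Since $\mathcal N(0,\sigma^2)$ errors satisfy A.2, Theorems~\ref{thm:2} and~\ref{thm:3} together give our main result.

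\begin{corollary}
\label{cor:1}
Uniformly in $n$ and $\bl$,
\[
\inf_{\widehat f}\ \sup\ \mathcal R(\widehat f,f_0,\bl)\asymp n^{-2q/(2q+1)}+(\me/n)^{4q/(2q+1)}+(m/n)^{2q},
\]
where the supremum is over all regression functions and error distributions satisfying A.1--A.2. In particular, the classical rate is attainable if and only if $\me=O(n^{1/2})$ and $m=O(n^{2q/(2q+1)})$.
\end{corollary}

\begin{example}[Unstructured outliers]
\label{ex:1}
If all $\ell_\nu=1$, any $m$ observations may be corrupted. Then $\me=m$ and the rate is $n^{-2q/(2q+1)}+(m/n)^{4q/(2q+1)}$. This is the benchmark for the next examples.
\end{example}

\begin{example}[One run]
\label{ex:2}
Here $\me=m^{1/2}\le n^{1/2}$ and the rate is $n^{-2q/(2q+1)}+(m/n)^{2q}$. The second term is the error of interpolating across a gap of $m$ observations. It would be incurred even if the run were revealed and deleted.
\end{example}

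\begin{example}[$k$ runs of total length $m$]
With $j_0=\lfloor\log_2(m/k)\rfloor$ we have
\[
s_j\le\min\{k2^{(j+1)/2},m2^{-j/2}\}\le(2km)^{1/2}2^{-|j-j_0|/2}.
\]
Choosing $r_j\le2|j-j_0|+1$ in \eqref{eq:ranks} gives $\me\le C(km)^{1/2}$, and runs of length $\lfloor m/k\rfloor$ attain this order. If only $k$ and $m$ are specified, the minimax rate is therefore $(1/n+km/n^2)^{2q/(2q+1)}+(m/n)^{2q}$.
\end{example}

\begin{example}[Runs at many scales]
Let $D=\lfloor(\log_2n)/4\rfloor$ and take $\lceil n^{1/2}2^{-j/2}/D\rceil$ runs of length $2^j$ for each $0\le j<D$. Then $\sum_\nu\ell_\nu^{1/2}\asymp n^{1/2}$ and $m=O(n^{5/8})$, but $\me\asymp(n\log\log n)^{1/2}$. The minimax rate is $(n^{-1}\log\log n)^{2q/(2q+1)}$.
\end{example}

\subsection{M-type P-splines}

We finally return to the estimators \eqref{eq:Mtype}, under the following condition.
\begin{itemize}
\item[B.1] The derivative $\psi=\rho'$ is odd, bounded and Lipschitz-continuous, it is positive on some interval $(0,c)$, and $x\psi'(x)$ is essentially bounded.
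\end{itemize}
This parallels assumption B.3 of \citet{KVA} and holds for the Huber, Hampel and Tukey losses.

\begin{theorem}
\label{thm:4}
Assume A.2 and B.1 and fix $0<\sigma_1\le\sigma_2<\infty$. Let $K=K_n\le n$, and let $m=m_n$ satisfy $m/n^{1/2}\to\infty$ and $m/n\to0$. Then there are constants $c,y_0>0$, which also depend on $\psi$, $\sigma_1$ and $\sigma_2$, and for each large $n$ a function $f_0\in W^q(R)$ and a non-random run of length $m$, with the following property. If the responses in this run are replaced by $y_0$, then with probability tending to one
\[
\|f-f_0\|_2^2\ge c\,(m/n)^{4q/(2q+1)}
\]
for all $\lambda\ge0$, all $\varsigma\in[\sigma_1,\sigma_2]$ and all stationary points $f$ of \eqref{eq:Mtype}.
\end{theorem}

The theorem covers local and global minimizers, every data-driven penalty parameter and every scale estimate that converges to a positive constant. By Example~\ref{ex:1}, these estimators gain nothing from the fact that the outliers form a single run. For $q=2$ and $m\asymp n^{4/5}$, their worst-case squared error is at least of order $n^{-8/25}$, while that of $\widetilde f$ is of order $n^{-4/5}$.

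This does not contradict the good behaviour of the Tukey estimator on the emissions data. A redescending loss discards a run that lies beyond its rejection point. The run in Theorem~\ref{thm:4} has moderate height, so that its observations are plausible one at a time and outlying only as a group.

\section{Concluding remarks}
\label{sec:4}

Clusters of outliers are commonly regarded as more dangerous than the same number of unstructured outliers. In the minimax sense they are less dangerous, provided that the loss function examines groups of residuals. The effective number \eqref{eq:me} measures the gain exactly, and a convex modification of the Huber P-spline realizes it.

Our results concern rates. The constants in \eqref{eq:tuning} and in the selection rule are conservative, and the procedure uses $q$ and the upper bounds $R$ and $\sigma$. We have not studied its finite-sample performance. The lower bound lets the positions of the runs depend on the clean data, and we do not know whether the weights in \eqref{eq:me} remain necessary if the positions are independent of the errors. Asymmetric errors and spatial clusters on higher-dimensional grids are further natural problems.

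\section*{Appendix: Proofs of the theoretical results}

Dividing the data by $\sigma$, we may assume that $\sigma=1$. Generic positive constants are denoted by $c$ and $C$. Until $\eta$ is fixed at the end of the proof of Theorem~\ref{thm:1}, they do not depend on $\eta$. We write
\[
\|g\|_n^2=\frac1n\sum_{i=1}^ng(x_i)^2,\qquad\|g\|_h^2=\|g\|_2^2+h^{2q}\|g^{(q)}\|_2^2 .
\]
In Lemmas~\ref{lem:1}--\ref{lem:4} the tuning is as in \eqref{eq:tuning} and $b=2^J$. Since $nh^{2q+1}\ge1$,
\begin{equation}
\label{eq:b}
\tfrac12\eta^2h^{1-2q}<b\le\eta^2h^{1-2q}\le\eta^2nh,\qquad\tau_j\le7a_j2^{j/2},\qquad\tau_J\le7b^{1/2},\qquad\sum_{j=0}^J\tau_j\le Cb^{1/2}.
\end{equation}

\begin{lemma}
\label{lem:1}
There is a constant $C_1\ge1$ such that, for all $g\in W^q$,
\[
h\|g'\|_2\le C_1\|g\|_h,\qquad\|g\|_\infty\le Ch^{-1/2}\|g\|_h,\qquad\|g\|_n\le C\|g\|_h .
\]
Under A.1 there is an $f^\star\in S_K^p$ with $\|f_0-f^\star\|_h\le Ch^q$ and $P(f^\star,f^\star)\le C$.
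\end{lemma}

\begin{proof}
The first bound is the interpolation inequality of \citet[Theorem 5.2]{AF}. If $x$ and $x'$ lie in an interval $\Lambda\subset[0,1]$ of length $w$, the Schwarz inequality gives
\begin{equation}
\label{eq:local1}
g(x)^2\le2g(x')^2+2w\int_\Lambda|g'|^2 .
\end{equation}
Averaging over $x'$,
\begin{equation}
\label{eq:local2}
g(x)^2\le\frac2w\int_\Lambda g^2+2w\int_\Lambda|g'|^2 .
\end{equation}
The choices $w=h$ and $w=1/n\le h$ give the other two bounds. Finally, spline quasi-interpolation \citep[Section 6.4]{Schumaker} provides an $f^\star\in S_K^p$ with $\|f_0-f^\star\|_2\le CK^{-q}\|f_0^{(q)}\|_2$ and $\|f^{\star(q)}\|_2\le C\|f_0^{(q)}\|_2$. Now use $K\ge1/h$ and \eqref{eq:equiv}.
\end{proof}

\begin{lemma}
\label{lem:2}
Let $\mathcal I$ be a family of disjoint blocks and let $x_A$ denote the last design point of $A$. For all $u\in U$ and $v\in W^q$,
\begin{equation}
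\label{eq:abel}
\sum_{A\in\mathcal I}\Big|\sum_{i\in A}u_iv(x_i)-u(A)v(x_A)\Big|\le Cnh^q\|v\|_h .
\end{equation}
If $o\in\mathcal O(\bl)$ and $\bl$ satisfies \eqref{eq:budget}, then for all $y\in\R^n$ and $v\in W^q$,
\begin{equation}
\label{eq:infl}
|\langle\Psi(y+o)-\Psi(y),v\rangle|\le Cnh^q\|v\|_h .
\end{equation}
\end{lemma}

\begin{proof}
An initial segment of a block is a disjoint union of at most one block of each level. The sum of $u$ over such a segment is thus at most $\sum_j\tau_j\le Cb^{1/2}$ in absolute value. Summation by parts bounds the left side of \eqref{eq:abel} by
\[
Cb^{1/2}\int_0^1|v'|\le Ch^{-q-1/2}\|v\|_h\le Cnh^q\|v\|_h .
\]

For \eqref{eq:infl}, consider a run with $2^j\le\ell_\nu<2^{j+1}$. If $j\le J$, it is covered by at most three blocks of level $j$, whose thresholds add up to at most $21a_j\ell_\nu^{1/2}$. If $j>J$, it is covered by at most $2\ell_\nu/b$ blocks of level $J$, whose thresholds add up to at most $14\ell_\nu b^{-1/2}$. Let $\mathcal I$ consist of those blocks in these covers that have no ancestor among them. Its members are disjoint and cover the support of $o$. By \eqref{eq:budget} and \eqref{eq:b},
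\[
\Gamma:=\sum_{A\in\mathcal I}\tau_A\le21\sum_ja_js_j+14mb^{-1/2}\le41nh^{q+1/2},
\]
where $\eta$ has cancelled. By Proposition~\ref{prop:1}, the indices outside $\bigcup\mathcal I$ contribute at most $2\Gamma\|v\|_\infty$ to the left side of \eqref{eq:infl}. By \eqref{eq:abel}, applied to $\Psi(y)$ and $\Psi(y+o)$, the other indices contribute at most $2\Gamma\|v\|_\infty+Cnh^q\|v\|_h$. Lemma~\ref{lem:1} completes the proof.
\end{proof}

We next describe the score by a recursion over the levels. Put $V_A(y)=y_i$ if $A=\{i\}$ has level zero. For any block, let $T_A(y)$ be $V_A(y)$ truncated to $[-\tau_A,\tau_A]$. For a block of positive level, let $V_A(y)$ be the sum of $T_{A'}(y)$ over its children $A'$. By induction, $V_A$ and $T_A$ are odd functions of $y_A=(y_i)_{i\in A}$, and
\begin{equation}
\label{eq:lip}
|V_A(y)-V_A(y')|\le\sum_{i\in A}|y_i-y_i'| .
\end{equation}

\begin{lemma}
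\label{lem:3}
For $A\in\mathcal D_J$ we have $\sum_{i\in A}\Psi_i(y)=T_A(y)$. If $|V_A(y)|\le\tau_A$ for every block $A$ containing $i$, then $\Psi_i(y)=y_i$.
\end{lemma}

\begin{proof}
Let $U_A\subset\R^A$ be defined by the constraints for $A$ and its descendants, and let $u^A$ be the projection of $y_A$ onto $U_A$. We show by induction that $u^A(A)=T_A(y)$. This is clear at level zero.

At a positive level, let $w$ be the concatenation of the $u^{A'}$ over the children of $A$. It is the projection of $y_A$ onto $\prod_{A'}U_{A'}\supset U_A$, and $w(A)=V_A(y)$. If $|V_A(y)|\le\tau_A$, then $w\in U_A$ and so $u^A=w$. If $V_A(y)>\tau_A$, then $u^A(A)=\tau_A$, since otherwise a small step from $u^A$ towards $w$ would stay in $U_A$ and reduce the distance to $y_A$. The case $V_A(y)<-\tau_A$ is symmetric.

As $\Psi(y)$ is the concatenation of the $u^A$, $A\in\mathcal D_J$, the first claim follows. For the second, apply $u^A=w$ along the chain of blocks containing $i$.
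\end{proof}

\begin{lemma}
\label{lem:4}
Assume A.2, put $\kappa=1/(8C_1)$ and let $\eta^2\le\kappa/96$. With probability at least $1-2\exp(-nh^{2q})$ the following holds. For all $v\in W^q$,
\begin{equation}
\label{eq:noise}
|\langle\Psi(\epsilon),v\rangle|\le Cnh^q\|v\|_h,
\end{equation}
and for all $g,v\in W^q$ with $\|g\|_\infty+\|v\|_\infty\le b^{-1/2}$,
\begin{equation}
\label{eq:curv}
\frac1n\langle\Psi(\epsilon+g)-\Psi(\epsilon+g-v),v\rangle+h^{2q}\|v^{(q)}\|_2^2\ge\frac1{32}\|v\|_h^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:abel} and Lemma~\ref{lem:3}, it suffices for \eqref{eq:noise} to bound $\sum_{A\in\mathcal D_J}T_A(\epsilon)v(x_A)$. Let $T$ be the vector of these $T_A(\epsilon)$. Let $\mathbf G$ be the Gram matrix of the representers of the functionals $v\mapsto v(x_A)$ in the Hilbert space $(W^q,\|\cdot\|_h)$. The sum is then at most $(T^\top\mathbf GT)^{1/2}\|v\|_h$ in absolute value.

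There are at most $2n/b$ blocks in $\mathcal D_J$, so Lemma~\ref{lem:1} gives $\Tr\mathbf G\le Cn/(bh)$. The intervals $[x_A-b/n,x_A]$ cover almost every point at most twice. Applying \eqref{eq:local2} on them and using $b/n\le h$, the spectral norm satisfies
\[
\|\mathbf G\|=\sup_{\|v\|_h\le1}\sum_{A\in\mathcal D_J}v(x_A)^2\le Cn/b .
\]
The coordinates of $T$ are independent, symmetric and bounded by $\tau_J$. For such a vector and a positive semidefinite $\mathbf G$, the inequality of \citet{HKZ} implies
\[
\Pr\{T^\top\mathbf GT>\tau_J^2(2\Tr\mathbf G+3t\|\mathbf G\|)\}\le e^{-t},\quad(t>0).
\]
With $t=nh^{2q}\ge1/h$ we obtain $T^\top\mathbf GT\le Cn^2h^{2q}$, and hence \eqref{eq:noise}, with probability at least $1-\exp(-nh^{2q})$.

We turn to \eqref{eq:curv}. Call $i$ \textit{good} if $|\epsilon_i|\le1$ and $|V_A(\epsilon)|\le\tau_j-2^{j/2}$ for each $j=1,\ldots,J$ and the block $A\in\mathcal D_j$ containing $i$. By \eqref{eq:lip} and Lemma~\ref{lem:3}, a good index satisfies $\Psi_i(\epsilon+y)=\epsilon_i+y_i$ whenever all coordinates of $y$ are at most $b^{-1/2}$ in absolute value. Therefore \eqref{eq:firm} gives
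\begin{equation}
\label{eq:good}
\langle\Psi(\epsilon+g)-\Psi(\epsilon+g-v),v\rangle\ge\sum_{i\text{ good}}v(x_i)^2 .
\end{equation}

By symmetry and independence, for a block $A$ of positive level with children $A'$,
\[
\E e^{\theta T_A(\epsilon)}=\E\cosh\{\theta T_A(\epsilon)\}\le\E\cosh\{\theta V_A(\epsilon)\}=\E e^{\theta V_A(\epsilon)}=\prod_{A'}\E e^{\theta T_{A'}(\epsilon)} .
\]
At level zero $\E e^{\theta T_A(\epsilon)}\le e^{2\theta^2}$. Hence, for $A\in\mathcal D_j$ with $j\ge1$, we have $\Pr\{|V_A(\epsilon)|>2^{j/2}t\}\le2e^{-t^2/8}$. Take $t=6\min\{a_j,(J-j+1)^{1/2}\}$, for which $2^{j/2}t\le\tau_j-2^{j/2}$. Each index is then good with probability at least
\[
\frac12-2\sum_je^{-4a_j^2}-2\sum_{r\ge1}e^{-4r}\ge\frac14 .
\]

Since $b\le\kappa nh$, we can partition $\{1,\ldots,n\}$ into windows of consecutive indices, each a union of blocks of level $J$ and of size between $\kappa nh$ and $4\kappa nh$. The numbers of good indices in different blocks of level $J$ are independent. By Hoeffding's inequality, a window $Q$ contains fewer than $|Q|/8$ good indices with probability at most
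\[
\exp\{-|Q|/(32b)\}\le\exp\{-\kappa nh^{2q}/(32\eta^2)\}\le\exp(-3nh^{2q}).
\]
There are at most $1/(\kappa h)\le h^{-2}\le\exp(2nh^{2q})$ windows. Thus, with probability at least $1-\exp(-nh^{2q})$, at least one eighth of every window is good.

On this event, apply \eqref{eq:local1} to $v$ on $\Lambda=\bigcup_{i\in Q}[x_i-1/n,x_i]$, average $x'$ over the good design points of $Q$, and integrate over $x$. Summing over the windows,
\[
\|v\|_2^2\le\frac{16}n\sum_{i\text{ good}}v(x_i)^2+32\kappa^2h^2\|v'\|_2^2\le\frac{16}n\sum_{i\text{ good}}v(x_i)^2+\frac12\|v\|_h^2 .
\]
Adding $h^{2q}\|v^{(q)}\|_2^2$ to both sides and using \eqref{eq:good} yields \eqref{eq:curv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
We work on the event of Lemma~\ref{lem:4}, which does not depend on $o$ or $\bl$. The objective function \eqref{eq:est} equals $F(f)=n^{-1}L(Y-f)+h^{2q}P(f,f)$. Let $f^\star$ be as in Lemma~\ref{lem:1} and put $g=f_0-f^\star$. For $v\in S_K^p$, the derivative of $t\mapsto F(f^\star+tv)$ at $t=1$ is
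\[
-\frac1n\langle\Psi(\epsilon+g-v+o),v\rangle+2h^{2q}P(f^\star+v,v)=I_1-I_2-I_3-I_4,
\]
where
\begin{align*}
I_1&=n^{-1}\langle\Psi(\epsilon+g)-\Psi(\epsilon+g-v),v\rangle+2h^{2q}P(v,v),\\
I_2&=n^{-1}\langle\Psi(\epsilon+g)-\Psi(\epsilon),v\rangle-2h^{2q}P(f^\star,v),\\
I_3&=n^{-1}\langle\Psi(\epsilon),v\rangle,\\
I_4&=n^{-1}\langle\Psi(\epsilon+g-v+o)-\Psi(\epsilon+g-v),v\rangle .
\end{align*}
By \eqref{eq:firm}, the Schwarz inequality, \eqref{eq:equiv} and Lemma~\ref{lem:1},
\[
|I_2|\le\|g\|_n\|v\|_n+Ch^{2q}\|v^{(q)}\|_2\le Ch^q\|v\|_h .
\]
The same bound holds for $|I_3|$ by \eqref{eq:noise} and for $|I_4|$ by \eqref{eq:infl}. Both terms of $I_1$ are nonnegative, so \eqref{eq:curv} and \eqref{eq:equiv} give $I_1\ge c_2\|v\|_h^2$, provided that
\begin{equation}
\label{eq:sup}
\|g\|_\infty+\|v\|_\infty\le b^{-1/2}.
\end{equation}
Under \eqref{eq:sup}, the derivative is therefore at least $c_2\|v\|_h^2-C_2h^q\|v\|_h$, where $c_2$ and $C_2$ do not depend on $\eta$.

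Put $D=2C_2/c_2$. If $\|v\|_h=Dh^q$, the left side of \eqref{eq:sup} is at most $C_3(1+D)h^{q-1/2}$ by Lemma~\ref{lem:1}. The right side is at least $\eta^{-1}h^{q-1/2}$. We now fix $\eta$ so small that $\eta^2\le\kappa/96$ and $\eta C_3(1+D)\le1$. The derivative is then positive whenever $\|v\|_h=Dh^q$. By convexity, $F$ is strictly increasing along each ray from $f^\star$ beyond this sphere. Every minimizer thus satisfies $\|\widehat f-f^\star\|_h\le Dh^q$, and the result follows from $\|g\|_h\le Ch^q$.
\end{proof}

For Proposition~\ref{prop:2} we may set $Z_i'=Z_i$ for $i>N$ and work in $\R^N$. Until the end of its proof, $\mathcal D_j$ refers to $\{1,\ldots,N\}$, constants are absolute, $Z\sim\mathcal N(0,I_N)$ and $\bar g=\max_i|g_i|$. We first split the Gaussian score $\langle g,Z\rangle$ into functions of single blocks with small absolute means.

\begin{lemma}
\label{lem:5}
Let $\mathcal J\subset\{0,\ldots,j^*\}$ have $r\ge1$ elements and put $\omega_j=j^*-j+1$. Then
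\[
\langle g,Z\rangle=\sum_{j\in\mathcal J}\sum_{A\in\mathcal D_j}\xi_A,
\]
where each $\xi_A$ is a centred function of $Z_A$ and, for $A\in\mathcal D_j$,
\[
\E|\xi_A|\le\frac{C\bar g2^{j/2}}{r\{\log(er)\}^{1/2}},\qquad(\E\xi_A^2)^{1/2}\le\frac{C\omega_j\bar g2^{j/2}}{r\{\log(er)\}^{1/2}} .
\]
\end{lemma}

\begin{proof}
For $A\in\mathcal D_j$ let $\sigma_A=\|g_A\|_E\le\bar g2^{j/2}$ and $\zeta_A=\langle g_A,Z_A\rangle/\sigma_A$. Terms with $\sigma_A=0$ are omitted throughout. If $r=1$, take $\xi_A=\sigma_A\zeta_A$.

Let $r\ge2$ and let $\zeta$ be standard Gaussian. Define $t$ by $\Pr(|\zeta|>t)=r^{-1/2}$, so that $t\ge c\{\log(er)\}^{1/2}$. Put
\[
H(z)=\frac{z1\{|z|>t\}}{\E[\zeta^21\{|\zeta|>t\}]},\qquad\widetilde H(z)=H(z)-z .
\]
Then $\E\{\zeta H(\zeta)\}=1$ and
\[
\E|H(\zeta)|\le1/t,\qquad\E\widetilde H(\zeta)^2\le\E H(\zeta)^2\le r^{1/2}/t^2 .
\]
Let $\mathcal J_1$ consist of the $r_1=\lfloor r/2\rfloor$ smallest elements of $\mathcal J$, and $\mathcal J_2$ of the other $r_2=r-r_1$. For $A\in\mathcal D_j$ define
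\[
\xi_A=\frac{\sigma_AH(\zeta_A)}{r_1}\quad\text{if }j\in\mathcal J_1,\qquad
\xi_A=-\frac1{r_1r_2}\sum_{j'\in\mathcal J_1}\ \sum_{I\in\mathcal D_{j'},\,I\subset A}\sigma_I\widetilde H(\zeta_I)\quad\text{if }j\in\mathcal J_2 .
\]
These variables are centred, and their sum is $r_1^{-1}\sum_{j\in\mathcal J_1}\sum_{I\in\mathcal D_j}\sigma_I\zeta_I=\langle g,Z\rangle$. For $j\in\mathcal J_1$ both bounds follow from $r_1\ge r/3$ and $\omega_j\ge r_2\ge r/2$.

Now let $j\in\mathcal J_2$. The function $\widetilde H$ is odd and orthogonal to $z$, so its Hermite expansion starts at degree three. Consequently, $\E\{\widetilde H(\zeta)\widetilde H(\zeta')\}\le\varrho^3r^{1/2}/t^2$ for jointly standard Gaussian variables with correlation $\varrho\in[0,1]$. Disjoint blocks are independent, and for $I'\subset I$ the correlation of $\zeta_{I'}$ and $\zeta_I$ is $\sigma_{I'}/\sigma_I$. Hence, for $j'\le j''$ and $I\in\mathcal D_{j''}$,
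\[
\sum_{I'\in\mathcal D_{j'},\,I'\subset I}\sigma_I\sigma_{I'}\E\{\widetilde H(\zeta_I)\widetilde H(\zeta_{I'})\}\le\frac{r^{1/2}}{t^2}\sum_{I'\in\mathcal D_{j'},\,I'\subset I}\frac{\sigma_{I'}^4}{\sigma_I^2}\le\frac{r^{1/2}}{t^2}\,\bar g^22^{j'},
\]
because the $\sigma_{I'}^2$ add up to $\sigma_I^2$. The block $A$ contains at most $2^{j-j''}$ blocks of level $j''$. Therefore
\[
\E\xi_A^2\le\frac{r^{1/2}\bar g^22^j}{r_1^2r_2^2t^2}\sum_{j',j''\in\mathcal J_1}2^{-|j'-j''|}\le\frac{3r^{1/2}\bar g^22^j}{r_1r_2^2t^2}\le\frac{C\bar g^22^j}{r^2t^2},
\]
which implies both bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
\textit{Step 1: discarding scales with few runs.} Let $k_j$ be the number of runs with $2^j\le\ell_\nu<2^{j+1}$, so that $s_j\le k_j2^{(j+1)/2}$. Let $j^*$ be the largest $j$ with $k_j>0$. Then $2^{j^*}\le m\le N$. Call $j\le j^*$ \textit{heavy} if $k_j\ge\omega_j^2$; in particular, $j^*$ is heavy. List the heavy scales as $j_1,j_2,\ldots$ in decreasing order of $s_j$, and put $m'=\sum_rs_{j_r}\{\log(er)\}^{1/2}$. In \eqref{eq:ranks}, give rank $2r-1$ to $j_r$ and rank $2\omega_j$ to every other $j\le j^*$. Since $m'\ge s_{j^*}\ge2^{j^*/2}$,
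\[
\me\le2^{1/2}m'+C2^{j^*/2}\sum_{\omega\ge1}\omega^22^{-\omega/2}\{\log(2e\omega)\}^{1/2}\le Cm' .
\]

\textit{Step 2: matching the decomposition to the profile.} Put $w_r=(s_{j_r}-s_{j_{r+1}})\,r\{\log(er)\}^{1/2}$, where $s_{j_{r+1}}=0$ for the last $r$. Summation by parts shows that $w:=\sum_rw_r\ge m'$. Apply Lemma~\ref{lem:5} to each set $\{j_1,\ldots,j_r\}$ and average the decompositions with weights $w_r/w$. This gives $\langle g,Z\rangle=\sum_A\xi_A$, where $A$ runs over the blocks of heavy levels and $\xi_A$ is a centred function of $Z_A$. For $A\in\mathcal D_j$ the bounds of the lemma telescope to
\[
\max\{\E|\xi_A|,\ \omega_j^{-1}(\E\xi_A^2)^{1/2}\}\le\frac{C\bar g2^{j/2}s_j}{w}\le\frac{Cc_*k_j2^j}{N}.
\]
There are at most $2N/2^j$ blocks of level $j$, and $2^j/N\le2^{1-\omega_j}$. With $\theta$ a suitable absolute multiple of $c_*$, we conclude that for every heavy $j$,
\begin{equation}
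\label{eq:moments}
\sum_{A\in\mathcal D_j}\E|\xi_A|\le\theta k_j,\qquad\sum_{A\in\mathcal D_j}\E\xi_A^2\le\theta^2k_j^2\omega_j^22^{-\omega_j}.
\end{equation}

\textit{Step 3: a small shift.} Let $\delta=1/M$ for a large integer $M$. The constants in the $O$-terms below may depend on everything except $M$. Write $\xi_A^\pm$ for the positive and negative parts of $\xi_A$, and put $\Xi=\sum_A\xi_A^-$. Given $Z$, select at most one block, choosing $A$ with probability $\delta\xi_A^-/\max(1,\delta\Xi)$. If $A$ is selected, replace $Z_A$ by an independent draw whose density with respect to the standard Gaussian law on $\R^A$ is proportional to $\xi_A^+$. Call the result $Z^\circ$.

Recall that $\E\xi_A^+=\E\xi_A^-$ and that $Z_A$ is independent of the other coordinates. If the denominator $\max(1,\delta\Xi)$ were omitted, the formula for the law of $Z^\circ$ would thus give the signed measure with density
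\[
1-\delta\sum_A\xi_A^-+\delta\sum_A\xi_A^+=1+\delta\langle g,z\rangle
\]
with respect to $\mathcal N(0,I_N)$. The denominator changes this measure by at most $2\E(\delta\Xi-1)_+\le\delta^2\E\Xi^2$ in total variation norm. The density of $\mathcal N(\delta g,I_N)$ is $\exp(\delta\langle g,z\rangle-\delta^2\|g\|_E^2/2)$, which differs from $1+\delta\langle g,z\rangle$ by $O(\delta^2)$ in $\mathcal L_1$. By maximal coupling, $Z^\circ$ can therefore be corrected on an event of probability $O(\delta^2)$ so that its law is exactly $\mathcal N(\delta g,I_N)$. Subtracting $\delta g$ gives a standard Gaussian vector again.

\textit{Step 4: iteration.} Repeating Step 3 yields a Markov chain $Z=Z^{(0)},\ldots,Z^{(M)}$ with standard Gaussian marginals. Put $Z'=Z^{(M)}+g$. With probability $1-O(\delta)$ no correction is made. In that case $Z^{(t)}+t\delta g$ changes only on the selected blocks as $t$ increases, so that $Z'-Z$ is supported on their union.

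Let $X_j$ count the selections at level $j$, and let $\Pi_j$ be the sum over the steps of the conditional probabilities of such a selection, given the past. Then
\[
\Pi_j\le\overline\Pi_j:=\frac1M\sum_{t=0}^{M-1}\sum_{A\in\mathcal D_j}\xi_A^-(Z^{(t)}).
\]
Orthogonality of martingale differences and \eqref{eq:moments} give $\E(X_j-\Pi_j)^2\le\E\overline\Pi_j\le\theta k_j$. For fixed $t$, the terms of the inner sum are independent. By Minkowski's inequality, $\Var(\overline\Pi_j)\le\sum_{A\in\mathcal D_j}\E\xi_A^2$. If $\theta\le1/3$, Chebyshev's inequality and $k_j\ge\omega_j^2$ now give
\[
\Pr(X_j>k_j)\le\Pr(X_j-\Pi_j>k_j/3)+\Pr(\overline\Pi_j-\E\overline\Pi_j>k_j/3)\le9\theta\omega_j^{-2}+9\theta^2\omega_j^22^{-\omega_j}.
\]
The sum over the heavy levels is at most $1/4$ if $c_*$ is small enough. For large $M$, with probability at least $1/2$ there is no correction and $X_j\le k_j$ for all heavy $j$. Each selected block of level $j$ can then be assigned its own run of length at least $2^j$. Hence $Z'-Z\in\mathcal O(\bl)$.
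\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
It suffices to obtain each term of \eqref{eq:rate} separately. The first is the classical lower bound for uncontaminated Gaussian regression \citep[Section 2.6]{Tsybakov}. We may thus assume that $m\ge1$.

Fix a non-zero smooth function $\phi$ supported in $[0,1]$ with $\|\phi\|_2^2+\|\phi^{(q)}\|_2^2\le R^2$. For $1\le N\le n$ let
\[
f_N(x)=(N/n)^{q-1/2}\phi(nx/N).
\]
Then $f_N\in W^q(R)$ and $\|f_N\|_2^2=\|\phi\|_2^2(N/n)^{2q}$. The vector $g=(f_N(x_i))_i$ is supported on $\{1,\ldots,N\}$. Suppose that a coupling as in Proposition~\ref{prop:2} exists for this $g$. The vector $Z'$ is a clean sample from $f_N$. With probability at least $1/2$, it is also a permitted contamination of the sample $Z$ from the zero function. Hence
\begin{equation}
\label{eq:twopoint}
\mathcal R(\widehat f,0,\bl)+\mathcal R(\widehat f,f_N,\bl)\ge\frac12\inf_f\{\|f\|_2^2+\|f-f_N\|_2^2\}=\frac14\|\phi\|_2^2(N/n)^{2q}.
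\end{equation}

For $N=m$ we can take $Z'=Z+g$, because the runs placed side by side cover $\{1,\ldots,m\}$. This gives the third term.

For the second, let $N=\lfloor N_0\rfloor$ with $N_0=c_0n(\me/n)^{2/(2q+1)}$, where $c_0\in(0,1]$ satisfies $c_0^{q+1/2}\|\phi\|_\infty\le c_*$. Then $N\le n$. If $N<m$, then $N_0\le m$ and the second term is at most a multiple of the third. Otherwise $N\ge N_0/2$ and
\[
N\max_i|g_i|\le\|\phi\|_\infty\,n(N/n)^{q+1/2}\le c_*\me .
\]
Proposition~\ref{prop:2} applies, and \eqref{eq:twopoint} gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
If $\alpha_r\le\alpha_d/4$, then $\log(er)\le\alpha_d^2/16<\log(ed)/4$ and so $r<d^{1/4}$. All but at most $d^{1/4}$ of the $\alpha_r$ thus take one of two values. Consequently $|\mathcal A|\le d^{d^{1/4}}2^d=n^{1+o(1)}$. Since $|\mathcal H|\le d$, the first claim follows.

Let $\Omega$ be the event on which the conclusion of Theorem~\ref{thm:1} holds for all $\widehat f_{h,a\wedge a'}$ with $h\in\mathcal H$ and $a,a'\in\mathcal A$. Then
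\[
\Pr(\Omega^c)\le2d|\mathcal A|^2\exp(-n^{1/(2q+1)})\le C/n .
\]
We always have $\|\widetilde f-f_0\|_2\le2R$ and $\Phi_n(\bl)\ge1/n$, so the contribution of $\Omega^c$ to the expectation is bounded.

On $\Omega$, fix $\bl$ and $o\in\mathcal O(\bl)$. Let $a^*\in\mathcal A$ assign $\alpha_r$ to the scale of rank $r$ in \eqref{eq:me}, so that $\sum_ja_j^*s_j\le2\me$. Let $h^*$ be the smallest number of the form $2^in^{-1/(2q+1)}$, $i\ge0$, with $2\me\le n(h^*)^{q+1/2}$ and $m\le\eta nh^*$. Then $(h^*)^{2q}\le C\Phi_n(\bl)$. If $h^*>\eta^2$, the bound $2R$ suffices.

Otherwise $h^*\in\mathcal H$, and \eqref{eq:budget} holds for $(h',a^*\wedge a')$ whenever $h'\in\mathcal H$, $h'\ge h^*$ and $a'\in\mathcal A$. Each of these fits is within $C_*(h')^q$ of $f_0$. Hence $(h^*,a^*)$ is stable, and the selected pair $(h,a)$ has $h\le h^*$. By its stability,
\[
\|\widehat f_{h,a}-f_0\|_2\le\|\widehat f_{h,a}-\widehat f_{h^*,a\wedge a^*}\|_2+\|\widehat f_{h^*,a\wedge a^*}-f_0\|_2\le3C_*(h^*)^q .
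\]
The final rescaling is the projection onto a ball that contains $f_0$, and does not increase the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Constants may now depend on $\psi$, $\sigma_1$ and $\sigma_2$. Put $h=(m/n)^{2/(2q+1)}$. Then $h\to0$, $nh\to\infty$ and $m=nh^{q+1/2}=o(nh)$. We must show that $\|f-f_0\|_2\ge ch^q$.

Suppose first that $Kh\le2p$ and let $w=h/(2p)\le1/K$. Take $\phi$ as in the proof of Theorem~\ref{thm:2} and in addition orthogonal to the polynomials of order $p$. Let $f_0(x)=w^{q-1/2}\phi(x/w)$. Every spline is a polynomial on $[0,w]$, so that $\|f-f_0\|_2\ge\|f_0\|_2\ge ch^q$ for all $f\in S_K^p$, whatever the run.

Now let $Kh>2p$. Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $\nu=1,2$ define
\[
v_\nu=\sum_l\gamma_{\nu,l}B_l,\qquad\gamma_{\nu,l}=\chi\left(\frac{l/K-\nu/3}{h}\right).
\]
Then $0\le v_\nu\le1$, with $v_\nu(x)=1$ for $|x-\nu/3|\le h/2$ and $v_\nu(x)=0$ for $|x-\nu/3|\ge3h$. For $j\le2q$, the differences $\Delta^j\gamma_{\nu,l}$ are bounded by $C(Kh)^{-j}$, and at most $CKh$ of them are non-zero. This gives $P(v_2,v_2)\le Ch^{1-2q}$. Conversely, Taylor's formula at $2/3-3h$ gives $1=v_2(2/3)\le Ch^{q-1/2}\|v_2^{(q)}\|_2$, whence $P(v_2,v_2)\ge ch^{1-2q}$.

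For large $n$ we have $P(v_1,v_2)=0$, and the $\gamma_{\nu,l}$ vanish near both ends of the index range. Summation by parts and \eqref{eq:equiv} then show that every spline $g=\sum_l\beta_lB_l$ satisfies
\begin{equation}
\label{eq:parts}
|P(g,v_\nu)|=K^{2q-1}\Big|\sum_l\beta_l\Delta^{2q}\gamma_{\nu,l+q}\Big|\le Ch^{1/2-2q}\|g\|_2 .
\end{equation}
Moreover $\|g\|_n\le C\|g\|_2$, since each knot interval contains at most $2n/K$ design points and $g$ is a polynomial on it.

Take $f_0=c_3h^{q-1/2}v_2$, with $c_3>0$ so small that $f_0\in W^q(R)$. Place the run where $|x_i-1/3|\le h/2$, so that $v_1=1$ and $f_0=0$ on it. Choose $y_0>0$ so small that $\psi(y_0/\varsigma)\ge c_4>0$ for all $\varsigma\in[\sigma_1,\sigma_2]$.

Let $E_\nu(t)=\sum_i\psi(t\epsilon_i)v_\nu(x_i)$, where the sum is over the indices outside the run and $1/\sigma_2\le t\le1/\sigma_1$. By A.2 and B.1, both $E_\nu(t)$ and its almost everywhere derivative are sums of $O(nh)$ independent, symmetric and uniformly bounded variables. Hence
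\[
\E\sup_t|E_\nu(t)|\le\E|E_\nu(1/\sigma_2)|+\int_{1/\sigma_2}^{1/\sigma_1}\E|E_\nu'(t)|\,dt\le C(nh)^{1/2}=o(m).
\]

A stationary point $f=f_0+g$ of \eqref{eq:Mtype} satisfies
\[
\frac1n\sum_{i=1}^n\psi\left(\frac{Y_i-f(x_i)}{\varsigma}\right)v_\nu(x_i)=\mu h^{2q}\{P(f_0,v_\nu)+P(g,v_\nu)\},\quad(\nu=1,2),
\]
with $\mu=2\varsigma\lambda K^{1-2q}h^{-2q}\ge0$. Replacing $f$ by $f_0$ on the left changes it by at most $C\|g\|_n\|v_\nu\|_n\le Ch^{1/2}\|g\|_2$. Divide by $h^{q+1/2}=m/n$ and use \eqref{eq:parts}. For $\nu=1$ and $\nu=2$, respectively, we obtain
\[
c_4-o_P(1)\le C(1+\mu)h^{-q}\|g\|_2,\qquad c\mu-o_P(1)\le C(1+\mu)h^{-q}\|g\|_2,
\]
where the $o_P(1)$ terms do not depend on $\lambda$, $\varsigma$ or $f$. Adding the two inequalities and dividing by $1+\mu$ shows that $\|g\|_2\ge ch^q$ with probability tending to one.
\end{proof}

\end{document}
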